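# Empirical Coordination over Markov Channels: The Price of Correlating with an Unobserved State

Claude

*Autonomous unpublished manuscript*

**Abstract**—An encoder without feedback cannot see the state of a Markov channel, yet it can make its input empirically correlated with that state. We ask how much rate this costs. For targets in which the decoder's action depends only on the source and the input, this price is the exact correction to the single-letter constraint of Zhao, Le Treust and Oechtering. We study it for indecomposable, controllable channels, at a small distance $\delta$ from a state-independent input distribution of full support. The price is always $O(\delta^2)$, and it is exactly zero when a certain joint spectral radius is below one. Our main result is that every power in between occurs. For a binary channel with a one-step refractory period, on an explicit open range of parameters, the price of correlation has exact order $\delta^\kappa$. The exponent $\kappa$ solves Kesten's moment equation and takes every real value above $2$. The achievability proof replaces feedback by a signed virtual state, computed from past inputs and reset on rare occasions.

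**Index Terms**—coordination coding, Markov channel, feedback, virtual state, Kesten exponent.

## I. Introduction

Many Markov chains are recursions driven by independent inputs [2]. When an affine recursion contracts on average but sometimes expands, its equilibrium typically has a power-law tail. The exponent $\kappa$ solves $\mathbb E|A|^\kappa=1$, where $A$ is the random multiplier [3]. The same equation governs the Derrida–Hilhorst singularity of disordered Ising chains [4], [5]. We will find this exponent in the boundary of a coordination region.

In information theory, a channel whose state $Y'$ is its previous output is called a Markov or POST channel. Under a connectivity condition, its feedback capacity is the maximum of $I(X;Y|Y')$ over stationary laws [6], [8]. Permuter, Asnani and Weissman [7] showed that feedback does not increase the capacity of symmetric binary POST channels. They inverted the $n$-letter channel and checked that the optimal Markov output comes from a nonnegative input law. Zhang, Chen and Wang [8] extended this to approximately memoryless surjective channels. A cost that depends on the input and the state was considered for the symmetric binary channel in [9]. These works concern whether the rates with and without feedback coincide.

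Empirical coordination [10] prescribes the joint frequencies of all symbols in a system. Strictly causal encoding over memoryless channels was treated in [11], [12]. Zhao, Le Treust and Oechtering [1] introduced the problem for Markov channels, and included the state in the prescribed distribution. Their inner bound covers only targets in which $X$ is independent of $Y'$. Their outer bound allows dependence and keeps the same information constraint.

This raises the question studied here: *how much rate does a small dependence between $X$ and $Y'$ cost?* For an indecomposable, controllable channel and a full-support input, we show that dependence of size $\delta$ costs $O(\delta^2)$. We then exhibit three behaviors.

- If the input alphabet is sufficiently rich, small dependence is free, however strong the channel memory.
- If the rows of the channel are linearly independent in every state, and some state has more possible outputs than inputs, the price has order $\delta^2$ in generic directions.
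- For a binary refractory channel, on an open range of parameters, the price has exact order $\delta^\kappa$, with a continuously varying Kesten exponent $\kappa$.

The channel inversion is taken from [7], [8]. Our contribution concerns what happens when the inverse is *not* a probability law. We give a way to repair it, and a converse showing that the repair has the optimal order in the refractory case. We know of no earlier determination of the order of this loss.

Section II sets up the problem and Section III states the results. Section IV introduces the virtual state. Sections V and VI contain the achievability and converse proofs, with supporting proofs in the appendices.

## II. System Model

All alphabets are finite, $|\mathcal X|,|\mathcal Y|\ge2$, and logarithms are natural. The source is i.i.d. with law $\mathcal P_U$. In state $i$, input $x$ produces output $j$ with probability $\mathcal W(j|x,i)$, and $j$ becomes the next state.

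Let $W_x$ be the matrix $W_x(i,j)=\mathcal W(j|x,i)$. For a word $w$ of length $n$ we put $W_w=W_{w_1}\cdots W_{w_n}$, and likewise for other families of matrices. Distributions on $\mathcal Y$ are row vectors. We write $e_i$ for the unit row vectors, $\mathbf 1$ for the all-ones column, and $\mathcal Z=\{\xi:\xi\mathbf 1=0\}$.

**Definition 1** ([1]). In a code of length $n$, each $X_t$ is a function of $U^{t-1}$, and $V^n$ is a function of $Y^n$. A distribution is *achievable* if, for some sequence of codes and every starting state, the empirical distribution of $(U_t,X_t,Y_{t-1},Y_t,V_t)$ converges to it in probability.

Fix a distribution $p$ on $\mathcal X$ with full support, and put $T=\sum_xp(x)W_x$. We assume the following throughout.

**Assumption B.**

1. *Indecomposability* [13]: there are $K_0$ and $\gamma<1$ with $\|(e_i-e_j)W_w\|_1\le K_0\gamma^{|w|}$ for all $i,j,w$.
2. *Controllability*: the vectors $\pi W_w$ span $\mathbb R^{\mathcal Y}$, where $\pi$ is the equilibrium of $T$.

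The first part implies Assumption A of [1], and holds if all transition probabilities are positive. The second part implies $\pi>0$.

A *policy* is a strictly positive kernel $q(x|i)$. It defines the matrix $T_q(i,j)=\sum_xq(x|i)\mathcal W(j|x,i)$, with equilibrium $\pi_q$, and a law of $(Y',X,Y)$,
$$\mathcal Q_q(i,x,j)=\pi_q(i)\,q(x|i)\,\mathcal W(j|x,i).$$
The policy only describes the desired frequencies, since the encoder never observes $i$. We consider the targets
$$\mathcal P_U\,\mathcal Q_q\,\mathcal P_{V|U,X}.\tag{1}$$

Let $(X_t)_{t\in\mathbb Z}$ be a stationary input. Given this input, let $Y$ be the Markov chain with transition matrices $W_{X_t}$, whose law is unique by indecomposability. We call the law of $(Y_0,X_1,Y_1)$ the *triple law*, and write $\bar H(Y)$ for the entropy rate.

**Definition 2** (Price). Let $h(\mathcal Q)$ be the supremum of $\bar H(Y)$ over stationary inputs with triple law $\mathcal Q$, with $h(\mathcal Q)=-\infty$ if there are none. The *price* of $q$ is
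$$\Delta(q)=H_{\mathcal Q_q}(Y|Y')-h(\mathcal Q_q)\in[0,\infty].$$

An i.i.d. input gives a Markov output, so $\Delta(p)=0$. The next two lemmas are proved by standard arguments in Appendix A.

**Lemma 1.** *The target (1) is achievable if and only if*
$$I(U;V|X)\le I(X;Y|Y')-\Delta(q).\tag{2}$$

**Lemma 2.** *Let random input blocks of lengths $n\to\infty$ be sent without feedback from a fixed state. If the time-averaged law of $(Y_{t-1},X_t,Y_t)$ tends to $\mathcal Q$, then $h(\mathcal Q)\ge\liminf H(Y^n)/n$.*

Without $\Delta(q)$, inequality (2) is the constraint of [1] with auxiliary variable $W=V$. Thus $\Delta$ measures how far that constraint is from the true boundary.

## III. Main Results

We put $\delta=\max_{x,i}|q(x|i)-p(x)|$. A *direction* is an array $\phi$ with $\sum_x\phi(x|i)=0$ for every $i$. The notation $O$, $\gtrsim$, $\asymp$ refers to $q\to p$, with constants that depend neither on $\delta$ nor on time.

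The *refractory channel* with parameter $u\in(0,1)$ has binary alphabets and
$$\mathcal W(1|0,0)=\mathcal W(1|0,1)=0,\qquad \mathcal W(1|1,0)=1,\qquad \mathcal W(1|1,1)=u.$$
It describes a detector that registers every pulse when rested, and registers a pulse with probability $u$ just after it has fired.

**Theorem 1** (Main Result). *For the refractory channel, let $r=p(1)$ and $a=(1-u)r/(1-r)$.*

1. *If $a<1$, then $\Delta(q)=0$ for all $q$ near $p$.*
2. *If $1<a<u/(1-u)$, then for every direction with $\phi(1|0)\ne\phi(1|1)$,*
$$\Delta(p+\eta\phi)\asymp|\eta|^\kappa\quad(\eta\to0),\qquad \kappa=\frac{\log\frac1{1-r}}{\log a}.\tag{3}$$

For example, $u=3/4$ and $r=8/9$ give $a=2$ and $\kappa=\log_29\approx3.17$.

For $u>1/2$, put $a_*=u/(1-u)$. Then $\kappa=\log(1+a+aa_*)/\log a>2$ on $1<a<a_*$. This tends to infinity as $a\downarrow1$, and its limit at $a_*$ tends to $2$ as $u\uparrow1$. Hence *every real number above $2$ is the exact order of the price for some binary channel*.

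The exponent comes from a structure that makes sense for general alphabets.

**Definition 3.** A *tracking family* consists of real $\mathcal Y\times\mathcal Y$ matrices $(A_x)_{x\in\mathcal X}$ such that $A_x\mathbf 1=\mathbf 1$ and
$$\sum_xp(x)\mathcal W(j|x,i)\,e_iA_x=T(i,j)\,e_j\qquad\text{for all }i,j.\tag{4}$$
Let $|A|$ be the operator norm of $\xi\mapsto\xi A$ on $\mathcal Z$. For $s\in[1,\infty]$ and $X^n\sim p^{\otimes n}$, put
$$\Lambda(s)=\lim_{n\to\infty}\big\|\,|A_{X^n}|\,\big\|_{L^s}^{1/n}.$$

The limit exists by submultiplicativity, and $\Lambda(\infty)$ is the joint spectral radius [14]. Condition (4) says that $\mathbb E[e_{Y'}A_X\mid Y',Y]=e_Y$ under $\mathcal Q_p$. In words, the input updates an unbiased estimate of the state.

**Theorem 2** (Upper Bounds). *Under Assumption B:*

1. *$\Delta(q)=O(\delta^2)$.*
2. *If some tracking family has $\Lambda(s)<1$, where $1\le s<\infty$, then $\Delta(q)=O(\delta^s)$.*
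3. *If some tracking family has $\Lambda(\infty)<1$, then $\Delta(q)=0$ for all $q$ near $p$. Such a family exists whenever the differences $W_x-W_{x'}$ span all matrices with zero row sums.*

The spanning condition holds for almost every channel with $|\mathcal X|>|\mathcal Y|(|\mathcal Y|-1)$. Under item 3, inequality (2) is an exact single-letter characterization for all policies near $p$. The inner bound of [1] contains none of the state-dependent ones. Unlike the hypothesis of [8], the spanning condition does not require weak memory.

For the lower bounds, suppose that in every state $i$ the vectors $\mathcal W(\cdot|x,i)$, $x\in\mathcal X$, are linearly independent. Then there are functions $\chi_x$ with
$$\sum_j\mathcal W(j|x',i)\chi_x(i,j)=\mathbb 1\{x'=x\}.\tag{5}$$
If also $|\mathcal X|=|\mathcal Y|$, there is exactly one tracking family, namely $A_x(i,j)=T(i,j)\chi_x(i,j)/p(x)$.

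**Theorem 3** (Lower Bounds). *Under Assumption B and this linear independence, the following hold for all directions $\phi$ outside a proper linear subspace.*

1. *If some row of $T$ has more than $|\mathcal X|$ positive entries, then $\Delta(p+\eta\phi)\asymp\eta^2$.*
2. *If $|\mathcal X|=|\mathcal Y|$, the vectors $\pi A_w$ span $\mathbb R^{\mathcal Y}$, and $\Lambda(\infty)>1$, then there is $\alpha<\infty$ such that $\max_\pm\Delta(p\pm\eta\phi)\ge\eta^\alpha$ for all small $\eta>0$.*

For an instance of item 1, take states $\{0,1,2\}$, let input $0$ lead to state $0$ and input $1$ lead from $i$ to $\min(i+1,2)$, and add a little noise of full support. So the order $2$ also occurs.

For binary outputs, $A_x$ acts on the line $\mathcal Z$ as a scalar $a_x$. The equation $\Lambda(\kappa)=1$ is then Kesten's equation
$$\sum_xp(x)|a_x|^\kappa=1.$$
The refractory channel has $a_0=-a$ and $a_1=0$, which gives (3). Hence the range of exponents in item 2 of Theorem 2 cannot be enlarged in general. The phenomenon does not depend on the zero entries of that channel.

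**Corollary 1** (Stability). *Fix $u,r,\kappa$ as in item 2 of Theorem 1, and let $\sigma\in(0,1)$. For every binary channel and input distribution close enough to these, and every direction with $\phi(1|0)\neq\phi(1|1)$,*
$$|\eta|^{\kappa+\sigma}\le\Delta(p+\eta\phi)\le|\eta|^{\kappa-\sigma}\qquad\text{for all small }\eta.$$

Taking $\kappa=\log_29$ and $\sigma=0.1$, we see that the boundary in (2) fails to be $C^4$ for an open set of binary channels.

**Remark 1** (Controllability). Suppose the vectors $\pi W_w$ are all orthogonal to some $f\ne0$. Then so is $\mathbb P(Y_0=\cdot\,|X)=\lim_k\pi W_{X_{-k}^0}$. A finite price therefore forces $\sum_i\pi_q(i)(q(x|i)-p(x))f(i)=0$. This rational function of $q$ has a nonzero derivative at $p$. Without controllability, the price is thus infinite for almost every policy.

**Remark 2** (Scope). We do not determine the exact order for general channels with $|\mathcal X|=|\mathcal Y|$. For the refractory channel, the case $a=1$ and the case $a>1$, $a\ge u/(1-u)$ also remain open.

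## IV. Virtual-State Tracking

Fix a tracking family and $s\in[1,\infty]$ with $\Lambda(s)<\rho<1$. Fix also a norm on $\mathcal Z$ such that, for $X\sim p$,
$$\big\|\,\|\xi A_X\|\,\big\|_{L^s}\le\rho\|\xi\|.\tag{6}$$
As in [14], one such norm is the $\ell^s$ norm of the sequence $\big(\rho^{-k}\|\,\|\xi A_{X^k}\|_1\|_{L^s}\big)_{k\ge0}$. We first adapt the family to the policy. Write $q_x$ for the column $q(x|\cdot)$.

**Lemma 3.** *There are matrices $M_x=p(x)A_x+O(\delta)$ with*
$$M_x\mathbf 1=q_x,\qquad \sum_x\mathcal W(j|x,i)\,e_iM_x=T_q(i,j)\,e_j.\tag{7}$$

If $|\mathcal X|=|\mathcal Y|$ and (5) holds, then (7) forces
$$M_x(i,j)=T_q(i,j)\chi_x(i,j).\tag{8}$$
In that case $e_iM_w\mathbf 1$ is the channel inverse used in [7], [8]. It may be negative for long words, which the following construction avoids.

**Definition 4** (Virtual-State Input). Fix a state $i_*$ and a small $\varepsilon>0$, and let $0<\delta\le\varepsilon/2$. Start from $Y_0=i_*$ and $Z_0=e_{i_*}$. Given the past, draw $X_{t+1}=x$ with probability $Z_tq_x$, and put
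$$\tilde Z_{t+1}=\frac{Z_tM_x}{Z_tq_x},\qquad 
Z_{t+1}=\begin{cases}\tilde Z_{t+1}&\text{if }\|\tilde Z_{t+1}-e_{i_*}\|\le\varepsilon/\delta,\\ e_{i_*}&\text{otherwise (a reset).}\end{cases}$$
The *mean reset size* is $J=\sup_t\mathbb E\|Z_t-\tilde Z_t\|$.

The vector $Z_t$ is a function of $X^t$, so no feedback is used. Its entries sum to one but may be negative, as in an observable operator model [15]. The threshold ensures that
$$Z_tq_x=p(x)(1+O(\varepsilon)),\qquad \sum_xZ_tq_x=1,\tag{9}$$
so the input is well defined. The next two theorems hold once $\varepsilon$ is fixed small enough.

**Theorem 4** (Rare Resets). *If $s<\infty$, then $J=O(\delta^{s-1})$. If $s=\infty$, then $J=0$ for small $\delta$.*

**Theorem 5** (Tracking). *Uniformly in $t$,*
$$\mathbb E\big\|\mathbb P(X_{t+1}=\cdot\mid Y_0^t)-q(\cdot|Y_t)\big\|_1=O(\delta J).$$

To an observer of the outputs, the encoder thus appears to use feedback, up to an error caused only by the resets. Lemma 3 and both theorems are proved in Appendix B.

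## V. Achievability Proof

### A. The Quadratic Bound

Since $\pi=\sum_xp(x)\pi W_x$, the span of $\{\pi W_w:|w|=k\}$ increases with $k$. Fix $k$ for which it is $\mathbb R^{\mathcal Y}$. Writing $p(w)=\prod_tp(w_t)$, choose functions $f_i$ on $\mathcal X^k$ with
$$\sum_wp(w)f_i(w)\,\pi W_w=\pi(i)e_i.$$
Under the i.i.d. input, this says that $\mathbb E[f_i(X_{1-k}^0)\mid Y_0=j]=\mathbb 1\{i=j\}$.

For a small direction $\psi$, take the stationary Markov input of order $k$ with kernel $p(x)+\sum_if_i(w)\psi(x|i)$. Its triple law is $\mathcal Q_{F(\psi)}$, where
$$F(\psi)(x|j)=p(x)+\sum_i\psi(x|i)\,\mathbb E_\psi\big[f_i(X_{1-k}^0)\mid Y_0=j\big].$$
The finite chain $(X_{t-k+1}^t,Y_t)$ has a single recurrent class, so its equilibrium is smooth in $\psi$. Hence $F$ is smooth and $F(\psi)=p+\psi+O(|\psi|^2)$. By the inverse function theorem, every $q$ near $p$ equals $F(\psi)$ for some $\psi=O(\delta)$.

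Let $\mathbb P_q$ and $\mathbb E_q$ refer to the stationary Markov chain with matrix $T_q$. For the input just constructed,
$$
\begin{aligned}
\Delta(q)&\overset{(a)}\le-\mathbb E\log T(Y_0,Y_1)-\bar H(Y)=\lim_n\tfrac1nD(P_{Y_0^n}\|\mathbb P_p)\\
&\overset{(b)}\le\lim_n\tfrac1nD(P_{X^n}\|p^{\otimes n})\overset{(c)}=O(\delta^2),
\end{aligned}
$$
where

(a) holds because cross-entropy is at least entropy;

(b) is data processing from $(Y_0,X^n)$, in which $Y_0$ adds at most $\log(1/\min_i\pi(i))$ to the divergence;

(c) holds because the input kernel is $p+O(\delta)$.

This proves item 1 of Theorem 2.

We record a consequence. Consider the polytope of laws $\mathcal Q(i,x)\mathcal W(j|x,i)$ with equal $Y'$- and $Y$-marginals. The law $\mathcal Q_p$ lies in its relative interior, and the laws $\mathcal Q_q$ with $q$ near $p$ form a neighborhood of it. On this neighborhood we now know that $0\le h\le\log|\mathcal Y|$. Moreover $h$ is concave, since the triple law and the entropy rate are affine under mixtures of stationary inputs. Therefore *$h$ is Lipschitz near $\mathcal Q_p$*.

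### B. From Tracking to Price

We claim that the virtual-state input gives
$$\Delta(q)=O(\delta J).\tag{10}$$
Since $\Delta$ is bounded near $p$, we may assume that $\delta J$ is small.

Let $\mathcal Q'$ be a subsequential limit of the time-averaged laws of $(Y_{t-1},X_t,Y_t)$. Its two output marginals coincide; call them $\pi'$. Theorem 5 gives
$$\mathcal Q'(i,x)=\pi'(i)q(x|i)+O(\delta J),$$
and hence $(\pi'-\pi_q)(I-T_q)=O(\delta J)$. On $\mathcal Z$, the matrix $I-T_q$ has a uniformly bounded inverse for $q$ near $p$. Thus $\mathcal Q'=\mathcal Q_q+O(\delta J)$.

Let $P_t=\mathbb P(Y_{t+1}=\cdot\mid Y_0^t)$. Theorem 5 also gives $\mathbb E\|P_t-T_q(Y_t,\cdot)\|_1=O(\delta J)$. The law $P_t$ lives on the support of $T_q(Y_t,\cdot)$, whose positive entries are bounded below. Their divergence is therefore at most a constant times their $\ell_1$ distance, and
$$H(Y_{t+1}|Y_0^t)\ge-\mathbb E\log T_q(Y_t,Y_{t+1})-O(\delta J).$$
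Averaging over $t$ and applying Lemma 2 yields $h(\mathcal Q')\ge H_{\mathcal Q_q}(Y|Y')-O(\delta J)$. The Lipschitz property of $h$ now proves (10).

With Theorem 4, this proves item 2 of Theorem 2 and the first assertion of item 3.

### C. Rich Input Alphabets

Under the spanning condition, the map $c\mapsto\sum_xc_xW_x$ sends the zero-sum vectors of $\mathbb R^{\mathcal X}$ onto the matrices with zero row sums. Let $\Gamma$ be a linear right inverse. The matrices
$$E_l(i,j)=T(i,j)\big(\mathbb 1\{j=l\}-T(i,l)\big),\qquad l\in\mathcal Y,$$
have zero row sums, and $\sum_lE_l=0$. Define $z_x(l)=\Gamma(E_l)_x/p(x)$. Then $z_x\in\mathcal Z$ and
$$\sum_xp(x)\mathcal W(j|x,i)z_x=T(i,j)(e_j-e_iT).$$
Hence $A_x=T+\mathbf 1z_x$ is a tracking family. Every $A_x$ acts on $\mathcal Z$ as $T$ does, so $\Lambda(\infty)\le\gamma<1$. This completes Theorem 2. ∎

### D. The Refractory Channel

Assumption B holds, because $W_0$ and $W_1$ act on $\mathcal Z$ as $0$ and $-(1-u)$, while $\pi W_0=e_0$ and $\pi W_0W_1=e_1$. Put
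$$r_i=q(1|i),\qquad\theta=\frac{1-u}u,\qquad\lambda=1-r_0,\qquad\beta=(1-u)r_1.$$
From (5) and (8),
$$\chi_0=\begin{pmatrix}1&0\\1&-\theta\end{pmatrix},\qquad M_0=\begin{pmatrix}\lambda&0\\1-ur_1&-\beta\end{pmatrix},\qquad M_1=\begin{pmatrix}0&r_0\\0&r_1\end{pmatrix}.$$
At $q=p$ we read off $a_0=-a$ and $a_1=0$. Thus $\Lambda(\infty)=a$, which proves item 1 of Theorem 1.

Now let $a>1$. Matching the values at $k=0$ and $k=1$ gives
$$S_k:=e_1M_0^k\mathbf 1=(1-c)\lambda^k+c(-\beta)^k,\qquad c=\frac{r_1-r_0}{\lambda+\beta}.\tag{11}$$
By the definition of $\kappa$,
$$\lambda=a^{-\kappa}+O(\delta),\qquad\beta=a^{1-\kappa}+O(\delta).\tag{12}$$

Since $\Lambda(1)=(1-u)r<1$, we may use Definition 4 with $s=1$, $i_*=1$ and $\|\xi\|=|\xi(1)|$. We bound $J$ directly.

An input $1$ returns the virtual state to $e_1$. Starting from $e_1$, and up to the first reset, a run of $k$ zeros has probability $S_k$ and gives $\tilde Z(1)=(-\beta)^k/S_k$. Let $N$ be the first $k$ that triggers a reset. If there is none, then $J=0$. Otherwise
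$$\beta^N/S_N\ge\varepsilon/\delta-1\ge\varepsilon/(2\delta)\ge1.\tag{13}$$
At any given time, a reset has probability at most $S_N$ and size at most $2\beta^N/S_N$. Hence $J\le2\beta^N$.

By (11), (13) and $c=O(\delta)$, we have $\lambda^N=O(\delta\beta^N)$. By (12), this gives $N\ge\log_a(1/\delta)-O(1)$, and then $\beta^N=O(\delta^{\kappa-1})$. Now (10) gives $\Delta(q)=O(\delta^\kappa)$, which is the upper bound in (3). ∎

## VI. Converse Proof

We look for an output statistic whose mean is nonnegative without feedback, but negative for the Markov chain $T_q$.

**Lemma 4** (Test Lemma). *Let $G$ be a function of $Y_0^n$ with $\mathbb EG\ge0$ under every stationary input. If $\mathbb E_qG=-m<0$, then*
$$n\Delta(q)\ge\frac14\min\left\{\frac{m^2}{\mathbb E_qG^2},\ \frac m{\|G\|_\infty}\right\}.$$

*Proof.* Take any stationary input with triple law $\mathcal Q_q$, and let $0\le\nu\le1/\|G\|_\infty$. Then
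$$n\big(H(Y_1|Y_0)-\bar H(Y)\big)\overset{(a)}\ge D(P_{Y_0^n}\|\mathbb P_q)\overset{(b)}\ge\nu\,\mathbb EG-\log\mathbb E_qe^{\nu G}\overset{(c)}\ge\nu m-\nu^2\mathbb E_qG^2,$$
where

(a) holds because the divergence equals $nH(Y_1|Y_0)-H(Y_1^n|Y_0)$;

(b) is the variational formula for divergence;

(c) uses $e^z\le1+z+z^2$ for $z\le1$, and $\log(1+z)\le z$.

Choose $\nu=\frac12\min\{m/\mathbb E_qG^2,\,1/\|G\|_\infty\}$. ∎

For a word $w$ of length $n$, put $g_w=\prod_{t=1}^n\chi_{w_t}(Y_{t-1},Y_t)$. Summing over $Y_n,Y_{n-1},\dots,Y_1$ in turn and using (5), we obtain
$$\mathbb E[g_w\mid X,Y_0]=\mathbb 1\{X_1^n=w\}\ge0.\tag{14}$$
This step uses the absence of feedback. If $|\mathcal X|=|\mathcal Y|$, then (8) gives
$$\mathbb E_q[g_w\mid Y_0=i]=e_iM_w\mathbf 1.\tag{15}$$
In the rest of this section, $q=p+\eta\phi$.

### A. The Refractory Channel

In (11) we have $|c|\asymp|\eta|$. Let $n$ be the least positive integer with $c(-\beta/\lambda)^n\le-3$. For either sign of $\eta$,
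$$n=\log_a(1/|\eta|)+O(1),\qquad S_n\le-\lambda^n,\qquad\lambda^n\asymp|\eta|^\kappa.$$

Let $g=\mathbb 1\{Y_0=1\}g_{0^n}$. It equals $(-\theta)^k$ on the output word $1^{k+1}0^{n-k}$, for $0\le k\le n$, and vanishes elsewhere. We sum its shifts:
$$G=\sum_{t=0}^{n-1}g(Y_t^{t+n})=\sum_{k=0}^n(-\theta)^kN_k,$$
where $N_k$ counts the occurrences of $1^{k+1}0^{n-k}$ that start in $\{0,\dots,n-1\}$. By (14), $\mathbb EG\ge0$ under every stationary input. By (15), $-\mathbb E_qG\ge n\pi_q(1)\lambda^n$.

For $k<n$ the word cannot overlap itself, so $N_k\le1$ and
$$\mathbb E_qN_k^2\le n(ur_1)^k\lambda^{n-k-1}.$$
For $k=n$ we have $N_n\le n$ and $\mathbb E_qN_n^2\le n^2(ur_1)^n$.

The hypothesis $1<a<1/\theta$ gives $\theta<1$ and $\zeta:=\theta^2ur_1/\lambda\to\theta a<1$. Therefore $\|G\|_\infty\le(1-\theta)^{-1}+n\theta^n=O(1)$, and by Minkowski's inequality,
$$(\mathbb E_qG^2)^{1/2}\le\sqrt{n\lambda^{n-1}}\sum_{k\ge0}\zeta^{k/2}+n(\zeta\lambda)^{n/2}=O\big(\sqrt{n\lambda^n}\big).$$
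Lemma 4 gives $(2n-1)\Delta(q)\gtrsim n\lambda^n$. Hence $\Delta(q)\gtrsim|\eta|^\kappa$, which completes Theorem 1. ∎

### B. Proof of Corollary 1

Among binary channels, Assumption B and the linear independence persist under small perturbations, and $\chi_x$ and $a_x$ vary continuously. The inequality $\sum_xp(x)|a_x|^{\kappa-\sigma/2}<1$ therefore persists. Theorem 2 gives the upper bound.

For the lower bound, $M_0$ still has real eigenvalues $\lambda$ and $-\beta$ near their previous values. The expansion in (11) holds with
$$c=\frac{\lambda-1+r_1}{\lambda+\beta}.$$
This coefficient is smooth in the channel and the policy. It vanishes when $r_0=r_1$, because then $M_0\mathbf 1=(1-r_1)\mathbf 1$. By continuity, $\partial c/\partial r_1\ne0$. So again $|c|\asymp|\eta|$. Choosing $n$ and $g$ as above, we get
$$n=\frac{\log(1/|\eta|)}{\log|a_0|}+O(1),\qquad-\mathbb E_qg\gtrsim\lambda^n.$$

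We have $\|g\|_\infty\le(\max|\chi_0|)^n$ and $\mathbb E_qg^2\le e_1R^n\mathbf 1$, where $R(i,j)=T_q(i,j)\chi_0(i,j)^2$. At the unperturbed point, $\max|\chi_0|=1$, and $R$ is triangular with spectral radius $1-r$. For any $\sigma'>0$, a small enough neighborhood therefore satisfies
$$\|g\|_\infty\le e^{\sigma'n},\qquad\mathbb E_qg^2=O\big(e^{\sigma'n}(1-r)^n\big),\qquad\lambda\ge e^{-\sigma'}(1-r).$$
Lemma 4, applied to $g$, gives $n\Delta(q)\gtrsim e^{-3\sigma'n}(1-r)^n$. The claim follows on taking $\sigma'$ small and $|a_0|$ close to $a$. ∎

### C. Proof of Theorem 3

*Item 1.* Let row $i$ of $T$ have more than $|\mathcal X|$ positive entries. There is a nonzero $f$, supported on these entries, with $\sum_j\mathcal W(j|x',i)f(j)=0$ for every $x'$. Fix $x$ and put
$$G=\mathbb 1\{Y_0=i\}f(Y_1)\chi_x(Y_1,Y_2).$$
Conditioning on the input and summing over $Y_2$, then $Y_1$, gives $\mathbb EG=0$. On the other hand, $\sum_jT_q(i,j)f(j)=0$, so
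$$\mathbb E_qG=\pi_q(i)\sum_jT_q(i,j)f(j)q(x|j)=\eta\,\pi(i)\sum_jT(i,j)f(j)\phi(x|j)+O(\eta^2).$$
The coefficient of $\eta$ is a nonzero linear form in $\phi$. Outside its kernel, Lemma 4 applied to $G$ or $-G$ gives $\Delta(q)\gtrsim\eta^2$. Theorem 2 gives the matching upper bound.

*Item 2.* The Berger–Wang theorem [16] states that the joint spectral radius of a finite family is the supremum, over words $v$, of the $|v|$-th root of the spectral radius of the product along $v$. Hence some $A_v$ has spectral radius $\varrho>1$. Choose $\varrho_1\in(1,\varrho)$ larger than every eigenvalue modulus of $A_v$ below $\varrho$.

Put $A_x(\eta)=M_x/p(x)$, which is affine in $\eta$ by (8). Let $\Pi(\eta)$ be the spectral projection of $A_v(\eta)$ for the eigenvalues outside the circle of radius $\varrho_1$. It is analytic near $0$, and $\Pi(0)\mathbf 1=0$ because $A_v\mathbf 1=\mathbf 1$.

Fix $x$, and exclude the proper subspace of directions with $\Pi(0)\phi(x|\cdot)=0$. We have $A_x(\eta)\mathbf 1-\mathbf 1=\eta\phi(x|\cdot)/p(x)$. Hence, for $w'$ equal to either the empty word or $x$,
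$$\Pi(\eta)A_{w'}(\eta)\mathbf 1=\eta b+O(\eta^2),\qquad b=\Pi(0)b\ne0.$$

Take $k=\lceil2\log(1/|\eta|)/\log(\varrho/\varrho_1)\rceil$, so that $\varrho_1^k\le\eta^2\varrho^k$. We use three estimates.

- Cauchy's formula on the circle of radius $\varrho_1$ gives $A_v(\eta)^k(I-\Pi(\eta))=O(\varrho_1^k)$.
- The Jordan form gives $A_v^l=O(k^{|\mathcal Y|}\varrho^l)$ for $l\le k$. Expanding $(A_v+O(\eta))^k$ and using $k=O(\log(1/|\eta|))$, we get $A_v(\eta)^k=A_v^k+O(|\eta|^{1/2}\varrho^k)$.
- On the range of $\Pi(0)$, the inverse of $A_v$ has spectral radius $1/\varrho$. So $\|A_v^kb\|_1\gtrsim k^{-|\mathcal Y|}\varrho^k$.

Fix finitely many words $w$ for which the vectors $\pi A_w$ form a basis. By the third estimate, one of them satisfies $|\pi A_wA_v^kb|\gtrsim k^{-|\mathcal Y|}\varrho^k$. For the word $\omega=wv^kw'$, the first two estimates give
$$\frac{\pi_qM_\omega\mathbf 1}{p(\omega)}=\eta\,\pi A_wA_v^kb+O(|\eta|^{3/2}\varrho^k).$$
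The first term dominates, and its modulus tends to infinity. The word $\omega$ depends only on $|\eta|$. For one sign of $\eta$, therefore, $\mathbb E_qg_\omega\le-p(\omega)$.

Finally, $|\omega|=O(\log(1/|\eta|))$, so $1/p(\omega)$ and $\|g_\omega\|_\infty$ are bounded by fixed powers of $1/|\eta|$. Lemma 4 and (14) complete the proof. ∎

## Appendix A: Operational Meaning of the Price

*Proof of Lemma 2.* Pass to a subsequence along which the time-averaged laws of all finite windows of $(X,Y)$ converge. The limit is stationary and has triple law $\mathcal Q$. In each window, the outputs follow the product of the channel kernels, given all the inputs and the first output. This is a linear condition on the window law, so it survives averaging and limits. The limit is thus the joint process of a stationary input.

For every $k$, subadditivity gives $H(Y^n)\le\frac1k\sum_tH(Y_{t+1}^{t+k})+O(k)$. By concavity of entropy, $\liminf H(Y^n)/n$ is at most $H(Y_1^k)/k$ evaluated for the limit process. Let $k\to\infty$. ∎

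*Proof of Lemma 1.* The right side of (2) equals $C:=h(\mathcal Q_q)-H(Y|X,Y')$.

*Necessity.* Every code satisfies
$$\sum_tI(U_t;X_t,V_t)\le\sum_tI(U_t;U^{t-1},Y^n)=I(U^n;Y^n)=H(Y^n)-\sum_tH(Y_t|X_t,Y_{t-1}).$$
By convexity, the left side is at least $nI(U;X,V)$ under the time-averaged law. That law tends to (1), under which $I(U;X,V)=I(U;V|X)$. Lemma 2 gives (2).

*Sufficiency.* Achievable distributions form a closed set. If $I(U;V|X)=C>0$, mixing $\mathcal P_{V|U,X}$ with a little of $\mathcal P_{V|X}$ makes the inequality strict. We may therefore fix a rate $R$ with either $I(U;V|X)<R<C$ or $I(U;V|X)=R=0$. Fix also a small tolerance $\tau>0$.

*Channel code.* Take a stationary input with triple law $\mathcal Q_q$. If $R>0$, choose it with $\bar H(Y)-H(Y|X,Y')>R$. Generate codewords from independent copies of its $k$-block.

By indecomposability, the outputs from two starting states under the same input can be coupled to agree after a time of bounded mean. Their entropies then differ by $O(1)$. As $k\to\infty$, from any starting state, the expected triple frequencies of a $k$-block therefore tend to $\mathcal Q_q$, and $I(X^k;Y^k)/k$ tends to $\bar H(Y)-H(Y|X,Y')$. Fix $k$ large.

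The successive $k$-blocks, together with their starting states, form a finite Markov chain with one recurrent class. The triple counts and the information density are additive along this chain, so both obey the law of large numbers. Apply random coding with threshold decoding, and expurgate according to the failure probability summed over starting states. We obtain $\lceil e^{nR}\rceil$ codewords of length $n$ with the following property. For each codeword and each starting state known to the decoder, with probability $1-o(1)$, decoding succeeds and the triple frequencies are within $\tau$ of $\mathcal Q_q$. If $R=0$, there is one codeword and no decoding is needed.

*Source code.* Use $L$ blocks of length $n$, the first carrying a fixed codeword. Independently for each block and each channel codeword $x^n$, draw $\lceil e^{nR}\rceil$ action sequences from $\prod_t\mathcal P_{V|X}(\cdot|x_t)$.

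At the end of a block, the encoder selects the first sequence whose joint type with $(U^n,x^n)$ is within $\tau$ of $Q_X^n\mathcal P_U\mathcal P_{V|U,X}$, where $Q^n$ denotes an empirical distribution. One exists with probability $1-o(1)$, by the covering lemma [17] if $R>0$ and by the law of large numbers if $R=0$. The encoder sends its index in the next block, whose starting state the decoder has observed. The decoder outputs the indexed sequences.

*Error analysis.* Condition on the earlier blocks, which fix $x^n$ and the starting state. The pair $(U^n,V^n)$ selected by the encoder is then independent of $Y^n$. Its law is invariant under the permutations that preserve $x^n$. By the law of large numbers for sampling without replacement, the full joint type is within $o(1)$ of $Q^n_{Y'XY}Q^n_{UV|X}$ with probability $1-o(1)$. This is the argument of the strong Markov lemma [10, Theorem 12].

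Hence all blocks but the last have type within $O(\tau)$ of (1), with probability $1-o(1)$. The last block changes the overall type by at most $2/L$. Fix a realization of the codebooks that works for all starting states, and pad the code to cover all lengths. Letting $\tau\to0$ and $L\to\infty$ completes the proof. ∎

## Appendix B: Properties of the Virtual State

*Proof of Lemma 3.* The matrices $T_q$ and $T$ have the same support. Reading $0/0$ as $1$, put
$$\hat M_x(i,l)=p(x)A_x(i,l)\frac{T_q(i,l)}{T(i,l)},\qquad M_x=\hat M_x+(q_x-\hat M_x\mathbf 1)\pi.$$
Then $M_x=p(x)A_x+O(\delta)$ and $M_x\mathbf 1=q_x$. By (4), the matrices $\hat M_x$ satisfy the second identity in (7). The correction term contributes nothing to that identity, since
$$\sum_x\mathcal W(j|x,i)(q_x-\hat M_x\mathbf 1)(i)=T_q(i,j)-T_q(i,j)=0.\qquad∎$$

*Proof of Theorem 4.* Put $\xi_t=Z_t-e_{i_*}$ and $\tilde\xi_t=\tilde Z_t-e_{i_*}$. Since $\delta\|\xi_t\|\le\varepsilon\le1$, Lemma 3 gives $Z_tM_x=p(x)\xi_tA_x+O(1)$. Dividing by (9),
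$$\|\tilde\xi_{t+1}\|\le(1+O(\varepsilon))\|\xi_tA_{X_{t+1}}\|+O(1),$$
with constants independent of $\varepsilon$. By (9), the conditional law of $X_{t+1}$ is at most $(1+O(\varepsilon))p$. Thus (6) and Minkowski's inequality give
$$\big\|\,\|\tilde\xi_{t+1}\|\,\big\|_{L^s}\le(1+O(\varepsilon))\rho\,\big\|\,\|\xi_t\|\,\big\|_{L^s}+O(1).$$

Fix $\varepsilon$ so that the coefficient is below one. Since $\xi_0=0$ and $\|\xi_t\|\le\|\tilde\xi_t\|$, the left side is bounded by a constant $K$, uniformly in $t$ and $\delta$. For $s<\infty$,
$$\mathbb E\|Z_t-\tilde Z_t\|=\mathbb E\big[\|\tilde\xi_t\|\,\mathbb 1\{\|\tilde\xi_t\|>\varepsilon/\delta\}\big]\le K^s(\delta/\varepsilon)^{s-1}.$$
For $s=\infty$, no reset occurs once $\delta\le\varepsilon/K$. ∎

*Proof of Theorem 5.* Define the bias $d_t=\mathbb E[Z_t\mid Y_0^t]-e_{Y_t}\in\mathcal Z$, so that $d_0=0$. Definition 4 gives
$$\mathbb E\big[\tilde Z_{t+1}\mathbb 1\{X_{t+1}=x,Y_{t+1}=j\}\mid X^t,Y_0^t\big]=\mathcal W(j|x,Y_t)\,Z_tM_x.$$
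Also $\tilde Z_{t+1}-e_j=\tilde Z_{t+1}(I-\mathbf 1e_j)$. On the event $Y_t=i$, therefore,
$$
\begin{aligned}
\mathbb E\big[(\tilde Z_{t+1}-e_j)\mathbb 1\{Y_{t+1}=j\}\mid Y_0^t\big]
&=\sum_x\mathcal W(j|x,i)(e_i+d_t)M_x(I-\mathbf 1e_j)\\
&\overset{(a)}=\sum_x\mathcal W(j|x,i)\,d_tM_x(I-\mathbf 1e_j)\\
&\overset{(b)}=\sum_xp(x)\mathcal W(j|x,i)\,d_tA_x+O(\delta\|d_t\|),
\end{aligned}
$$
where

(a) follows from (7) and $e_j(I-\mathbf 1e_j)=0$;

(b) follows from Lemma 3 and $d_tA_x\mathbf 1=0$.

Take norms, sum over $j$, and add the contribution of a reset. By (6) and Jensen's inequality, $\sum_xp(x)\|d_tA_x\|\le\rho\|d_t\|$. We obtain
$$\mathbb E\|d_{t+1}\|\le(\rho+O(\delta))\,\mathbb E\|d_t\|+J.$$
Hence $\mathbb E\|d_t\|=O(J)$ uniformly in $t$. Finally, since $d_t\mathbf 1=0$,
$$\mathbb P(X_{t+1}=x\mid Y_0^t)-q(x|Y_t)=d_t\big(q_x-p(x)\mathbf 1\big)=O(\delta\|d_t\|).$$
Taking absolute values and expectations proves the theorem. ∎
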